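\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}

\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Poly-Symmetric Recursions\\ for Balanced Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Bonald, Comte, Shah and de Veciana studied processor-sharing queues that share a polymatroid capacity set under balanced fairness. They proved that, when the queues fall into a fixed number of parts, each made of exchangeable queues with equal traffic intensities, two recursions give the mean queue lengths of a stable system in polynomial time. We give a short proof of this theorem from the definition of balanced fairness. Counting the ways of adding one job yields a single identity between generating functions. The first recursion is the value of this identity and the second is its derivative. We also give a short proof of the concentration theorem by which these authors apply the recursions to randomly configured computer clusters. It needs degrees that grow faster than the logarithm of the number of job classes, and a bounded ratio between the largest and the mean server capacity. \\
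  {\bf Keywords:} Balanced fairness, poly-symmetry, generating functions, random assignment.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Balanced fairness \cite{BP03} is a standard model of resource sharing in data networks and computer clusters. Its stationary distribution is explicit up to a normalizing constant, so that predicting performance amounts to computing this constant and its derivatives. For a polymatroid capacity set, Shah and de Veciana \cite{SV15,SV16} showed that balanced fairness is Pareto-efficient, and deduced recursions indexed by the set of active queues. These have exponentially many terms, but collapse to linearly many in a fully symmetric system.

Bonald, Comte, Shah and de Veciana \cite{BCSV} extended this collapse to \emph{poly-symmetric} systems, which consist of $K$ parts of exchangeable, equally loaded queues. Their main theorem \cite[Theorem~3]{BCSV} gives one recursion for the law of the numbers of active queues per part, and another for the mean numbers of jobs. The only proof of it that we know is the original one. It takes as inputs the stability theorem of \cite{BP03} and the two set-indexed recursions of \cite{SV15,SV16}, which themselves rest on Pareto-efficiency. It then sums each recursion over all sets with given part sizes. For the means, this requires rearranging three separate multiple sums.

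In this paper we prove the same theorem, under the same hypotheses, without these intermediate steps. We treat the traffic intensities as indeterminates and sum the Pareto-efficiency equation once, over all states with given numbers of active queues per part. The resulting identity contains both recursions, the stability of the system and the finiteness of the means. The set-indexed recursions become a special case instead of a prerequisite. We include the proof of Pareto-efficiency, so that no result on balanced fairness is assumed.

The tools are familiar. Summing the balance recursion over a group of states is the method of \cite{BV04,SV15}, later adapted to matching models in \cite{C22}. Mean queue lengths are classically obtained as derivatives of the normalizing constant, and Bonald, Comte and Mathieu \cite{BCM17} differentiate a recursion for this purpose. Theirs is a different recursion, which runs over the servers of a cluster. Generating functions for such clusters also appear in \cite{CBL}. Our contribution is to take these steps directly at the level of the parts, which removes the rest of the argument.

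The longest proof in \cite{BCSV} is that of its Theorem~5, which states that a large cluster with a random assignment of servers is nearly poly-symmetric, provided that the degrees are $\omega(\log n)$ and the servers form a bounded number of large homogeneous groups. Following \cite{SV16}, that proof uses negative association, two forms of the Chernoff bound, two technical lemmas and a separate reduction for unequal servers. It is written out for the lower deviation and two parts. We replace it by one application of the Azuma--Hoeffding inequality, one union bound and the monotonicity of the rank function. This treats both deviations, any number of parts and unequal servers at once. The martingale is a weighted version, for sampling without replacement, of the one used to count empty bins \cite{KMPS}. Combining such a martingale with a union bound is a standard way of proving that random bipartite graphs expand; see for instance \cite{SS96}.

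Section~\ref{sec:model} sets up the model and proves Pareto-efficiency. The main theorem and its proof are in Section~\ref{sec:poly}. Section~\ref{sec:bounds} derives the stochastic bounds, with the concentration argument deferred to Appendix~\ref{app:concentration}, and Section~\ref{sec:ccl} concludes. Theorem numbers of \cite{BCSV} refer to its arXiv version.

\section{System model}
\label{sec:model}

\subsection{Queues and capacity set}

There are $n$ processor-sharing queues, indexed by $I=\{1,\ldots,n\}$ and fed by independent Poisson processes. Queue $i$ has arrival rate $\lambda_i$, independent exponential job sizes with mean $\sigma_i$, and traffic intensity $\rho_i=\lambda_i\sigma_i$. A state $x\in\mathbb{N}^n$ lists the numbers of jobs in the queues. The queues in $I(x)=\{i: x_i>0\}$ are \emph{active} and the others are \emph{idle}. Unit vectors are written $e_i$, in any dimension.

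A \emph{rank function} is a non-decreasing function $\mu$ on the subsets of $I$ such that $\mu(\emptyset)=0$ and
$$
\mu(A\cup B)+\mu(A\cap B)\le\mu(A)+\mu(B),\quad\forall A,B\subset I.
$$
The last property is called submodularity. With the notation $\phi_A=\sum_{i\in A}\phi_i$, the vector $\phi$ of service rates is constrained to lie in the \emph{polymatroid}
$$
{\cal C}=\left\{\phi\in\mathbb{R}_+^n:\ \phi_A\le\mu(A),\ \forall A\subset I\right\}.
$$
As in \cite{BCSV}, we assume that
\begin{equation}
  \label{eq:load}
  \sum_{i\in A}\rho_i<\mu(A)\quad\text{for all non-empty }A\subset I.
\end{equation}
In particular, $\mu$ is positive on non-empty sets.

\subsection{Balanced fairness}
\label{subsec:bf}

Under balanced fairness, queue $i$ is served in state $x$ at rate $\phi_i(x)=\Phi(x-e_i)/\Phi(x)$, where $\Phi$ vanishes outside $\mathbb{N}^n$, $\Phi(0)=1$ and
\begin{equation}
  \label{eq:defPhi}
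  \Phi(x)=\max_{\emptyset\ne A\subset I(x)}\ \frac{1}{\mu(A)}\sum_{i\in A}\Phi(x-e_i),
  \quad\forall x\in\mathbb{N}^n\setminus\{0\}.
\end{equation}
By this definition, $\phi_A(x)\le\mu(A\cap I(x))$ for all $A\subset I$. If $x\ne0$, equality holds for some non-empty $A\subset I(x)$. The rates also satisfy the balance property $\phi_i(x)\phi_j(x-e_i)=\phi_j(x)\phi_i(x-e_j)$ for $i,j\in I(x)$.

The state jumps from $x-e_i$ to $x$ at rate $\lambda_i$ and back at rate $\phi_i(x)/\sigma_i$, so the measure $\Phi(x)\rho^x$, where $\rho^x=\prod_i\rho_i^{x_i}$, satisfies detailed balance. The transition rates are bounded. Hence the system is stable as soon as this measure is finite, and its stationary state ${\bf X}$ then has distribution
\begin{equation}
  \label{eq:pi}
  \pi(x)=\pi(0)\Phi(x)\rho^x.
\end{equation}

The next lemma is the Pareto-efficiency theorem of Shah and de Veciana \cite{SV15}. The inductive approach is also theirs; we give it in condensed form.

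\begin{lemma}
  \label{lem:pareto}
  For all $x\in\mathbb{N}^n$ we have $\phi_I(x)=\mu(I(x))$, that is,
  \begin{equation}
    \label{eq:pareto}
    \mu(I(x))\,\Phi(x)=\sum_{i\in I}\Phi(x-e_i).
  \end{equation}
\end{lemma}

\begin{proof}
  We use induction on the number of jobs, the case $x=0$ being trivial. For $x\ne0$, choose a non-empty $A\subset I(x)$ with $\phi_A(x)=\mu(A)$. Let $B=I(x)\setminus A$ and $c=\mu(I(x))-\mu(A)$. Since $\phi_I(x)\le\mu(I(x))$, it suffices to show that $\phi_B(x)\ge c$.

  If $y=x-e_i$ with $i\in A$, then $A\cup I(y)=I(x)$. The induction hypothesis and submodularity give
  $$
  \phi_B(y)=\mu(I(y))-\phi_A(y)\ge\mu(I(y))-\mu(A\cap I(y))\ge c.
  $$
  By the balance property,
  $$
  c\,\mu(A)\le\sum_{i\in A}\phi_i(x)\,\phi_B(x-e_i)
  =\sum_{j\in B}\phi_j(x)\,\phi_A(x-e_j)\le\phi_B(x)\,\mu(A),
  $$
  and we divide by $\mu(A)>0$.
\end{proof}

\section{Poly-symmetry}
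\label{sec:poly}

\subsection{Definition}

Fix a partition $\Sigma=(I_1,\ldots,I_K)$ of $I$ into parts of sizes $n_1,\ldots,n_K$. For $A\subset I$, the vector $|A|_\Sigma=(|A\cap I_1|,\ldots,|A\cap I_K|)$ belongs to ${\cal N}=\prod_{k=1}^K\{0,\ldots,n_k\}$.

\begin{definition}[\cite{BCSV}]
  The polymatroid ${\cal C}$ is \emph{poly-symmetric} with respect to $\Sigma$, with \emph{cardinality rank function} $h:{\cal N}\to\mathbb{R}_+$, if $\mu(A)=h(|A|_\Sigma)$ for all $A\subset I$.
\end{definition}

Since transpositions generate the permutations of each part, this is the same as asking that $\mu$ be invariant under the exchange of any two queues of the same part.

\subsection{Performance metrics}

We call $|I(x)|_\Sigma$ the \emph{profile} of the state $x$, and we write $N_k(x)=\sum_{i\in I_k}x_i$ for the number of jobs in part $k$. Let $\pi(a)$ be the probability that ${\bf X}$ has profile $a$, and let $L_k(a)$ be the conditional mean of $N_k({\bf X})$ given this event. Both are taken to be zero when the event has probability zero, in particular when $a\notin{\cal N}$. Clearly $L_k(a)=0$ if $a_k=0$. The mean number of jobs in part $k$ is $L_k=\sum_{a\in{\cal N}}\pi(a)L_k(a)$.

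\begin{theorem}[{\cite[Theorem 3]{BCSV}}]
  \label{theo:main}
  Let ${\cal C}$ be poly-symmetric with respect to $\Sigma$, with cardinality rank function $h$. Suppose that \eqref{eq:load} holds and that $\rho_i=\varrho_k$ for all $k$ and all $i\in I_k$. Then the system is stable under balanced fairness and each $L_k$ is finite. For all $a\in{\cal N}\setminus\{0\}$ and $k=1,\ldots,K$,
  \begin{equation}
    \label{eq:recpi}
    \pi(a)=\frac{\sum_{l=1}^K(n_l-a_l+1)\varrho_l\,\pi(a-e_l)}{h(a)-\sum_{l=1}^Ka_l\varrho_l}
  \end{equation}
  and
  \begin{equation}
    \label{eq:recL}
    \pi(a)L_k(a)=\frac{a_k\varrho_k\pi(a)+(n_k-a_k+1)\varrho_k\pi(a-e_k)
    +\sum_{l=1}^K(n_l-a_l+1)\varrho_l\pi(a-e_l)L_k(a-e_l)}{h(a)-\sum_{l=1}^Ka_l\varrho_l}.
  \end{equation}
\end{theorem}

\begin{proof}
  Give the state $x$ the weight $w(x)=\Phi(x)\prod_{l}z_l^{N_l(x)}$, and let $G_a$ be the total weight of the states of profile $a$. This is a formal power series in $z=(z_1,\ldots,z_K)$, with $G_0=1$ and $G_a=0$ for $a\notin{\cal N}$.

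  Let $a\in{\cal N}\setminus\{0\}$. By \eqref{eq:pareto}, a state $x$ of profile $a$ satisfies $h(a)w(x)=\sum_l\sum_{i\in I_l}z_l\,w(x-e_i)$. Thus $h(a)G_a$ has one term $z_l\,w(y)$ for each way of reaching profile $a$ by adding a job to a queue of part $l$ in a state $y$. Either $y$ has profile $a$ and the job joins one of the $a_l$ active queues of that part, or $y$ has profile $a-e_l$ and the job joins one of its $n_l-a_l+1$ idle queues. Moving the terms of the first kind to the left, we get
  \begin{equation}
    \label{eq:key}
    \Big(h(a)-\sum_{l=1}^Ka_lz_l\Big)\,G_a=\sum_{l=1}^K(n_l-a_l+1)\,z_l\,G_{a-e_l}.
  \end{equation}

  The inverse of the factor in parentheses is a geometric series, which converges absolutely on the open set
  $$
  {\cal D}=\Big\{z\in\mathbb{R}^K:\ \sum_{l}a_l|z_l|<h(a),\ \forall a\in{\cal N}\setminus\{0\}\Big\}.
  $$
  By induction on $a_1+\cdots+a_K$, every $G_a$ converges absolutely on ${\cal D}$, and so can be differentiated there term by term. By \eqref{eq:load}, $\varrho\in{\cal D}$. Hence $\sum_x\Phi(x)\rho^x=\sum_aG_a(\varrho)$ is finite, the system is stable, and \eqref{eq:pi} gives
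  $$
  \pi(a)=\pi(0)\,G_a(\varrho),\qquad
  \pi(a)L_k(a)=\pi(0)\,\varrho_k\frac{\partial G_a}{\partial z_k}(\varrho)<\infty.
  $$
  Setting $z=\varrho$ in \eqref{eq:key} gives \eqref{eq:recpi}. Applying $z_k\,\partial/\partial z_k$ to \eqref{eq:key} and then setting $z=\varrho$ gives \eqref{eq:recL}, by the product rule.
\end{proof}

To use the theorem, one runs the recursions from the value $1$ at $a=0$ and normalizes at the end. Given $h$, this takes $O(K^2|{\cal N}|)$ arithmetic operations, which is $O(n_1\cdots n_K)$ for fixed $K$. By symmetry, each queue of part $k$ holds $L_k/n_k$ jobs on average.

\begin{example}
  \label{ex:singletons}
  Every polymatroid is poly-symmetric with respect to the partition into singletons, and the condition of equal intensities is then void. A profile is just a set of active queues, and \eqref{eq:recpi}--\eqref{eq:recL} are the set-indexed recursions of \cite{SV15,SV16}, as stated in \cite[Theorem~2]{BCSV}. This case also shows that \eqref{eq:load} implies stability and finite means for every polymatroid.
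\end{example}

\section{Stochastic bounds}
\label{sec:bounds}

\subsection{Monotonicity result}

Theorem~\ref{theo:main} yields bounds for nearly poly-symmetric systems through the following comparison. Both the result and its proof come from \cite[Theorem~4]{BCSV}; we recall them for completeness.

\begin{lemma}
  \label{lem:mono}
  Let $0<\epsilon<1$, and let $\mu$ and $\hat\mu$ be rank functions with $(1-\epsilon)\mu\le\hat\mu\le(1+\epsilon)\mu$. Suppose that $\rho$ satisfies \eqref{eq:load} for $(1-\epsilon)\mu$. Then the stationary distributions $\hat\pi$ and $\pi_\pm$ associated with $\hat\mu$ and $(1\pm\epsilon)\mu$ satisfy
  $$
  \frac{\pi_-(0)}{\pi_+(0)}\,\pi_+(x)\le\hat\pi(x)\le\frac{\pi_+(0)}{\pi_-(0)}\,\pi_-(x),
  \quad\forall x\in\mathbb{N}^n.
  $$
\end{lemma}

\begin{proof}
  The three systems are stable by Example~\ref{ex:singletons}. Induction in \eqref{eq:defPhi} shows that their balance functions satisfy $\Phi_+\le\hat\Phi\le\Phi_-$. Normalizing gives $\pi_-(0)\le\hat\pi(0)\le\pi_+(0)$. Multiply these two chains of inequalities and use \eqref{eq:pi}.
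\end{proof}

\subsection{Application to computer clusters with random assignment}

\paragraph{Random assignment.}
A cluster has $m$ servers with capacities $\mu_1,\ldots,\mu_m$ and mean capacity $\xi>0$. Each queue $i\in I$ represents a class of jobs, which is assigned a uniformly random set ${\bf S}_i$ of $d_i$ servers, where $1\le d_i\le m$. These sets are independent and are drawn once and for all. The rank function of the cluster is
$$
{\bf M}(A)=\sum_{s\in\bigcup_{i\in A}{\bf S}_i}\mu_s,\quad\forall A\subset I.
$$
Its expectation $\mu$ is an average of rank functions, hence a rank function. Since ${\bf S}_i$ misses a given server with probability $1-d_i/m$,
\begin{equation}
  \label{eq:mean}
  \mu(A)=\xi m\Big(1-\prod_{i\in A}\Big(1-\frac{d_i}{m}\Big)\Big).
\end{equation}
The following non-asymptotic bound is proved in Appendix~\ref{app:concentration}. We have not tried to optimize its constants.

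\begin{theorem}
  \label{theo:concentration}
  Let $0<\epsilon<1$. If $d_i\ge d$ for every class $i$ and $\mu_s\le\kappa\xi$ for every server $s$, then
  $$
  \mathbb{P}\big\{\exists A\ne\emptyset:\ |{\bf M}(A)-\mu(A)|\ge\epsilon\mu(A)\big\}
  \le4\,|I|\exp\Big(-\frac{\epsilon^4d}{128\,\kappa^2}\Big).
  $$
\end{theorem}

\paragraph{Asymptotic poly-symmetry.}
We turn to the scaling regime of \cite{BCSV}, in which $n$ denotes the size of each part. Fix $K\ge1$ and $b>0$. The $n$-th cluster has $m=\lceil bn\rceil$ servers and $K$ parts of $n$ classes, and the classes of part $k$ have degree $d_k^{(n)}$. By \eqref{eq:mean}, the mean $\mu^{(n)}$ of its rank function ${\bf M}^{(n)}$ defines a poly-symmetric polymatroid. The hypotheses of \cite{BCSV} are the following.

\begin{ass}
  \label{ass:servers}
  The servers form a bounded number of groups, each consisting of $\Omega(n)$ servers of equal capacity.
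\end{ass}

\begin{ass}
  \label{ass:degrees}
  The degrees satisfy $\min_kd_k^{(n)}=\omega(\log n)$.
\end{ass}

\begin{coro}[{\cite[Theorem 5]{BCSV}}]
  \label{coro:concentration}
  Fix $0<\epsilon<1$. If Assumptions \ref{ass:servers} and \ref{ass:degrees} hold, then for some sequence $g_n=\omega(\log n)$ and every $n\ge1$, with probability at least $1-e^{-g_n}$,
  $$
  (1-\epsilon)\mu^{(n)}(A)<{\bf M}^{(n)}(A)<(1+\epsilon)\mu^{(n)}(A)
  \quad\text{for all non-empty sets $A$ of classes.}
  $$
\end{coro}

\begin{proof}
  The fastest group contains a fraction of the servers that is bounded away from zero. So there is a constant $\kappa$, independent of $n$, such that no capacity exceeds $\kappa$ times the mean. Apply Theorem~\ref{theo:concentration} and take $g_n=\epsilon^4\min_kd_k^{(n)}/(128\kappa^2)-\log(4Kn)$.
\end{proof}

The empty set has to be excluded, here and in the statement of \cite{BCSV}, because all three terms vanish on it.

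\paragraph{Performance metrics.}
Let the classes of part $k$ have a common traffic intensity $\varrho_k^{(n)}$, and suppose that \eqref{eq:load} holds for the rank function $(1-\epsilon)\mu^{(n)}$. Write $\pi^{(n)}_\pm$ for the stationary distributions associated with $(1\pm\epsilon)\mu^{(n)}$, and $L^{(n)}_{k,\pm}$ for the corresponding mean numbers of jobs in part $k$. Theorem~\ref{theo:main} computes $\pi^{(n)}_\pm(0)$ and $L^{(n)}_{k,\pm}$ in $O(n^K)$ operations.

\begin{coro}[{\cite[Theorem 6]{BCSV}}]
  In this setting, and under Assumptions \ref{ass:servers} and \ref{ass:degrees}, the following holds with probability $1-o(1/n)$. The $n$-th cluster is stable and, for all $k$ and all classes $i$ of part $k$, the mean number ${\bf L}_i^{(n)}$ of class-$i$ jobs given the assignment satisfies
  $$
  \frac{\pi_-^{(n)}(0)}{\pi_+^{(n)}(0)}\,\frac{L_{k,+}^{(n)}}{n}
  \le{\bf L}_i^{(n)}\le
  \frac{\pi_+^{(n)}(0)}{\pi_-^{(n)}(0)}\,\frac{L_{k,-}^{(n)}}{n}.
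  $$
\end{coro}

\begin{proof}
  On the event of Corollary~\ref{coro:concentration}, apply Lemma~\ref{lem:mono} with $\hat\mu={\bf M}^{(n)}$, multiply by $x_i$ and sum over $x$.
\end{proof}

\section{Conclusion}
\label{sec:ccl}

The two recursions for poly-symmetric systems are the value and the first derivative of the identity \eqref{eq:key}, which only records that a new job joins either an active queue or an idle one. Higher derivatives of the same identity give the joint factorial moments of the numbers of jobs per part. The passage to random clusters needs a single tail inequality, because the rank of a large set of classes is squeezed between the rank of a subset and the total capacity.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{theo:concentration}}
\label{app:concentration}

We use the Azuma--Hoeffding inequality \cite{A67,H63}: if $Z_0,\ldots,Z_D$ is a martingale with $|Z_r-Z_{r-1}|\le\beta$ for all $r$, then $\mathbb{P}\{|Z_D-Z_0|\ge u\}\le2\exp(-u^2/(2D\beta^2))$ for all $u>0$.

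Scale the capacities so that they sum to $1$. Then $\mu_s\le\kappa/m$ for every server, and both ${\bf M}$ and $\mu$ are at most $1$. Let $t(A)=\frac1m\sum_{i\in A}d_i$ and $c=\epsilon^4/(128\kappa^2)$. By \eqref{eq:mean},
\begin{equation}
  \label{eq:lower}
  \mu(A)\ge1-e^{-t(A)}\ge\frac{t(A)}{1+t(A)}.
\end{equation}

\subsection{Additive bound}

Fix $A\ne\emptyset$. Let the classes of $A$ take turns, each drawing its servers one by one without replacement, for a total of $D=m\,t(A)$ draws. Let ${\cal F}_r$ be the history of the first $r$ draws, and $V_r$ the total capacity of the servers that appear in none of them. Draw $r$ is uniform among the servers not yet taken by the current class. Their number $m_r$ is deterministic, and they include every server counted in $V_{r-1}$. Hence
$$
\mathbb{E}[V_r\mid{\cal F}_{r-1}]=q_rV_{r-1},\qquad\text{where } q_r=1-1/m_r\in[0,1].
$$
So $Z_r=q_{r+1}\cdots q_D\,V_r$ is a martingale. It ends at $Z_D=1-{\bf M}(A)$ and starts at the constant $Z_0=1-\mu(A)$. Its increments are $q_{r+1}\cdots q_D\,(V_r-\mathbb{E}[V_r\mid{\cal F}_{r-1}])$. They are at most $\kappa/m$ in absolute value, since $V_r$ lies in $[V_{r-1}-\kappa/m,\,V_{r-1}]$. Therefore
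$$
\mathbb{P}\Big\{|{\bf M}(A)-\mu(A)|\ge\frac{\epsilon^2}{8}\,t(A)\Big\}\le2e^{-cD}\le2e^{-cd|A|}.
$$

Let $\theta=|I|e^{-cd}$. We may assume $\theta\le1/2$, as the theorem is trivial otherwise. There are at most $|I|^j$ sets of size $j$. So, outside an event of probability at most $2\sum_{j\ge1}\theta^j\le4\theta$,
\begin{equation}
  \label{eq:additive}
  |{\bf M}(A)-\mu(A)|<\frac{\epsilon^2}{8}\,t(A)\quad\text{for all non-empty }A\subset I.
\end{equation}

\subsection{Relative bound}

Assume \eqref{eq:additive} and let $A\ne\emptyset$. If $t(A)\le3/\epsilon$, then \eqref{eq:lower} gives $t(A)\le(1+t(A))\mu(A)\le4\mu(A)/\epsilon$, so that
\begin{equation}
  \label{eq:relative}
  |{\bf M}(A)-\mu(A)|<\frac\epsilon2\,\mu(A).
\end{equation}

If $t(A)>3/\epsilon$, remove classes from $A$ one at a time. Each removal lowers $t$ by at most $1$, so we reach a non-empty set $B\subset A$ with $3/\epsilon-1<t(B)\le3/\epsilon$. This set satisfies \eqref{eq:relative}, and $\mu(B)>1-\epsilon/3$ by \eqref{eq:lower}. Since ${\bf M}$ and $\mu$ are non-decreasing and at most $1$,
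\begin{align*}
  {\bf M}(A)&\ge{\bf M}(B)>(1-\epsilon/2)(1-\epsilon/3)>1-\epsilon\ge(1-\epsilon)\mu(A),\\
  {\bf M}(A)&\le1<(1+\epsilon)(1-\epsilon/3)<(1+\epsilon)\mu(B)\le(1+\epsilon)\mu(A).
\end{align*}
In both cases $|{\bf M}(A)-\mu(A)|<\epsilon\mu(A)$, which proves the theorem. \qed

\end{document}
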